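# The Critical Exploration Schedule for SPRT-based Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies top-two algorithms for fixed-confidence best arm identification in single-parameter exponential families. When suboptimal arms may share a mean, the known guarantees for the top-two sequential probability ratio test (TT-SPRT) and its anchored version force every arm to be sampled at a polynomial rate. We determine how much exploration is needed. The threshold is $(\log n)/D$ samples per arm by time $n$, for an explicit divergence $D$. Above it, the expected sample complexity is at most the optimal leading term plus $O(\log\log(1/\delta))$. Below it, the expected sample complexity is infinite. When the highest tie involves two arms, we also find the second term of the threshold for the anchored rule and for $\beta=1/2$. The critical schedule is $(\log n-\gamma^\star\sqrt{\log n})/D$, where $\gamma^\star$ is given by an explicit integral.

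## 1 Introduction

In best arm identification (BAI) with fixed confidence, a learner samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. Throughout, $L\triangleq\log(1/\delta)$. Garivier and Kaufmann [2] found the optimal leading term $L/\Gamma^\star$ of the sample complexity. Their algorithm solves an allocation problem in every round.

Top-two algorithms avoid this computation by sampling either a leader or a challenger. They were introduced in [3] and analyzed for Gaussian arms in [4, 5]. Mukherjee and Tajer [1] proposed TT-SPRT, which selects the challenger by a likelihood ratio and samples the leader with probability $\beta$. Their main theorem [1, Theorem 3] gives $\mathbb E[\tau]\le(1+o(1))L/\Gamma(\beta)$ in exponential families. It requires that every arm be forced to have about $\sqrt{n/K}$ samples at time $n$. They leave open when such exploration is necessary.

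Three other studies are closest to ours.

- Jourdan et al. [6] prove the same bound without forced exploration when all means are distinct. They raise the problem of quantifying the exploration that top-two rules require.
- Bandyopadhyay, Juneja and Agrawal [7] replace the coin by an *anchor* rule and attain $L/\Gamma^\star$. They force $n^\alpha$ samples per arm, and their pathwise remainder is $O(L^{1-3\alpha/8})$.
- Nguyen and Dam [8] obtain the expected remainder $O(\sqrt{L\log L})$ for Bernoulli arms, fixed $\beta$ and a penalized challenger. They use square-root exploration to cover ties.

The experiments in [6, 7] show that the unpenalized rules can stall on two equal suboptimal arms. The tails of BAI stopping times are studied for other algorithms in [9].

This paper treats the rules of [1] and [7] with an arbitrary sublinear exploration schedule. Theorem 1 lowers the exploration from polynomial to logarithmic, with the best possible constant for each instance. It also reduces the remainder to $O(\log L)$ in every regular single-parameter exponential family. Theorem 2 goes inside the critical window. It gives the tail of the stopping time to second order and, from it, the exact $\sqrt{\log n}$ term of the critical schedule.

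The selection rules come from [1, 7], and the stalling mechanism was identified in [6, 7]. Our proofs use the linearization idea of nonlinear renewal theory [14] and Breiman's exponent for square-root boundaries [11].

## 2 BAI in Stochastic Bandits

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ that is not concentrated at one point. Assume that $b(\theta)\triangleq\log\int e^{\theta x}\,d\nu(x)$ is finite exactly on a nonempty open interval. Rewards have densities $e^{\theta x-b(\theta)}$. The possible means form an open interval $\mathcal M$, and $\theta(x)$ is the parameter with mean $x$. No compactness or sub-Gaussianity is assumed.

For $x\in\mathcal M$ and $y\in\mathbb R$, define
$$d(y,x)\triangleq\sup_\theta\{\theta y-b(\theta)\}-\theta(x)y+b(\theta(x)).$$
This is the Kullback–Leibler divergence when $y\in\mathcal M$, and it is almost surely finite when $y$ is a sample mean. Also define
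$$\Phi(p,q;y,z)\triangleq\inf_{x\in\mathcal M}\{p\,d(y,x)+q\,d(z,x)\}.$$
It vanishes if $y=z$. Otherwise the infimum is attained at the pooled mean $(py+qz)/(p+q)$, and $\Phi$ is homogeneous, concave and strictly increasing in $p,q>0$.

The means are $\mu_1,\dots,\mu_K\in\mathcal M$, and arm 1 is the unique best arm. Write $\Phi_j(p,q)\triangleq\Phi(p,q;\mu_1,\mu_j)$. An algorithm is $\delta$-PAC if it stops and returns the best arm with probability at least $1-\delta$.

**Definition 1 (Problem Complexity).** With $\omega$ ranging over probability vectors,
$$\Gamma(\beta)\triangleq\max_{\omega:\,\omega_1=\beta}\ \min_{j\ne1}\Phi_j(\omega_1,\omega_j),\qquad \Gamma^\star\triangleq\max_{\beta\in(0,1)}\Gamma(\beta).$$

We use the following facts from [2, 3]. Each problem has a unique maximizer $\omega$, its entries are positive, and it makes all $\Phi_j(\omega_1,\omega_j)$ equal. Let $x_j$ be the corresponding pooled means. For $\Gamma^\star$, the ratios $\rho_j^\star\triangleq d(\mu_1,x_j)/d(\mu_j,x_j)$ sum to one. Every $\delta$-PAC algorithm satisfies $\mathbb E[\tau]\ge(L-\log2.4)/\Gamma^\star$.

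**Definition 2 (Tie Exponent).** A mean is *shared* if at least two arms have it. If a shared mean exists, let $m$ be the largest one, and set
$$\mathcal A\triangleq\{a:\mu_a>m\},\qquad D\triangleq\sum_{a\in\mathcal A}d(m,\mu_a).$$

## 3 TT-SPRT with a General Exploration Schedule

After $t$ samples, let $T_{t,a}$ and $\mu_{t,a}$ be the count and the sample mean of arm $a$. Set
$$\Lambda_t(a,b)\triangleq\Phi(T_{t,a},T_{t,b};\mu_{t,a},\mu_{t,b}).$$
The leader $a_t^1$ maximizes $\mu_{t,a}$. The challenger $a_t^2$ minimizes $\Lambda_t(a_t^1,a)$ over $a\ne a_t^1$. Ties are broken by any fixed rule.

**Exploration Rule.** A *schedule* is a nondecreasing integer function $f\ge1$ with $f(t)=o(t)$. Round $t\ge0$ is the decision made after $t$ samples. It is *forced* if $\min_aT_{t,a}<f(t)$, in which case a least-sampled arm is pulled. The choice in [1] is $f(t)=\lceil\sqrt{t/K}\rceil+1$.

**Arm Selection Rule.** Unforced rounds follow one of two rules.

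- The *coin rule* [1] draws an independent $\xi_t\sim\mathrm{Bern}(\beta)$, where $\beta\in(0,1)$. It pulls the leader if $\xi_t=1$ and the challenger otherwise.
- The *anchor rule* [7] pulls the leader if $\sum_{b\ne a_t^1}\rho_t(a_t^1,b)>1$ and the challenger otherwise.

Here $\rho_t(a,b)\triangleq d(\mu_{t,a},x)/d(\mu_{t,b},x)$, where $x$ is the pooled sample mean of the two arms. For equal sample means we set $\rho_t(a,b)=(T_{t,b}/T_{t,a})^2$.

We write $\Gamma=\Gamma(\beta)$ for the coin rule and $\Gamma=\Gamma^\star$ for the anchor rule, and $\omega$ for the corresponding maximizer.

**Stopping Rule.** The algorithm returns the leader at $\tau\triangleq\inf\{n\ge K:\Lambda_n(a_n^1,a_n^2)>c_{n,\delta}\}$, where
$$c_{n,\delta}\triangleq2\,\mathcal C_{\exp}\Big(\tfrac12\log\tfrac{K-1}{\delta}\Big)+6\log\Big(1+\log\tfrac n2\Big).$$
The function $\mathcal C_{\exp}$ is defined in [10] and satisfies $x\le\mathcal C_{\exp}(x)\le x+O(\log x)$. By [10], under any sampling rule, the probability of stopping with a wrong answer is at most $\delta$.

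## 4 Main Results

For the analysis, sampling continues after $\tau$. The letter $C$ denotes positive constants that may depend on the family, the means, $\beta$ and $f$, but not on $n$, $r$ or $\delta$.

### 4.1 Exponential Family of Bandits

Call a round *irregular* if it is forced or its leader is not arm 1. Let $J_n$ count the irregular rounds $t<n$. Two lemmas reduce the analysis to this count.

**Lemma 1 (Convergence to Optimal Proportions).** For $1\le r\le n$, with probability at least $1-Cne^{-r^2/(Cn)}$,
$$|T_{t,a}-\omega_at|\le C(r+J_n)\qquad\text{for all }a\text{ and all }t\le n.$$

*Proof.* See Appendix B.

**Lemma 2 (Sample Complexity – Upper Bound).** There is $\eta>0$ such that $p_n\triangleq\mathbb P(J_n>\eta n)$ has the following properties.

(a) For every $\delta$ and all large $n$, $\mathbb P(\tau>n)\le p_n+Ce^{-n/C}$.

(b) If $\sum_np_n<\infty$, then $T_{n,a}/n\to\omega_a$ almost surely and, as $\delta\to0$,
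$$\mathbb E[\tau]\le\frac{\log(1/\delta)}{\Gamma}+O\big(\log\log(1/\delta)\big).\tag{1}$$

*Proof.* See Appendix C.

**Theorem 1 (Necessary and Sufficient Exploration).** Consider either rule, and let $\kappa\triangleq\liminf_nf(n)/\log n$. There is $\delta_0>0$, independent of $f$, such that the following hold.

(a) If no mean is shared, or if $\kappa D>1$, then $T_{n,a}/n\to\omega_a$ almost surely and (1) holds.

(b) If a mean is shared and $\kappa D<1$, then $\mathbb E[\tau]=\infty$ for all $\delta\le\delta_0$. This holds for every way of choosing between the leader and the challenger.

(c) If a mean is shared and $f(n)/\log n\to\kappa<\infty$, then $\mathbb P(\tau>n)=n^{-\kappa D+o(1)}$ for each $\delta\le\delta_0$.

*Proof.* See Appendix D.

The schedules of [1] and [7] have $\kappa=\infty$, so (1) holds for both algorithms on every instance. For the anchor rule, (1) is within $O(\log\log(1/\delta))$ of the lower bound for all $\delta$-PAC algorithms.

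### 4.2 The Critical Schedule

Theorem 1 does not decide the case $\kappa D=1$. There the fluctuations of the tied arms matter.

Let $B$ be a standard Brownian motion. Then $Z(v)=e^{v/2}B(e^{-v})$ is a stationary Ornstein–Uhlenbeck process. Let $\chi(z)$ be the smallest Dirichlet eigenvalue of $\varphi\mapsto-\frac12(\varphi''-x\varphi')$ on $(-z,z)$. This is Breiman's exponent [11]:
$$\chi_H(z)\triangleq-\tfrac1H\log\mathbb P\big(|Z|\le z\text{ on }[0,H]\big)\longrightarrow\chi(z)\qquad(H\to\infty).$$
The function $\chi$ is positive, continuous and decreasing. The eigenfunction $1-x^2$ shows that $\chi(1)=1$.

Let $\sigma^2$ be the reward variance at mean $m$. For $a\in\mathcal A$, put
$$\lambda_a\triangleq\theta(\mu_a)-\theta(m),\qquad\psi(\lambda)\triangleq b(\theta(m)+\lambda)-b(\theta(m))-\lambda m,$$
so that $\psi(\lambda_a)=d(m,\mu_a)$. Define $\zeta(z)\in(0,\max_a\lambda_a]$ and $\gamma^\star$ by
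$$\sum_{a\in\mathcal A}\psi\big(\lambda_a\wedge\zeta(z)\big)=D\,(\chi(z)\wedge1),\qquad
\gamma^\star\triangleq\frac{\sigma}{\sqrt D}\int_0^\infty\sum_{a\in\mathcal A}\big(\lambda_a\wedge\zeta(z)\big)\,dz.\tag{2}$$

**Theorem 2 (Critical Exploration).** Suppose that exactly two arms have mean $m$. Use the anchor rule, or the coin rule with $\beta=1/2$. Let the schedule satisfy
$$D\,f(n)=\log n-(\gamma+o(1))\sqrt{\log n}$$
for some $\gamma\in\mathbb R$. Then $0<\gamma^\star<\infty$ and, for each $\delta\le\delta_0$,
$$\mathbb P(\tau>n)=\frac1n\exp\Big((\gamma-\gamma^\star+o(1))\sqrt{\log n}\Big).$$
If $\gamma<\gamma^\star$, then (1) holds. If $\gamma>\gamma^\star$, then $\mathbb E[\tau]=\infty$ for all $\delta\le\delta_0$.

*Proof.* See Appendix E.

In particular, $(\log n)/D$ samples suffice in this setting, and so do slightly fewer. Informally, a long run needs more than the better arms appearing worse than $m$. They must appear worse by a margin that keeps them from becoming the challenger. The constant $\gamma^\star$ balances the cost of that margin against the cost of keeping the tied arms close together.

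### 4.3 Gaussian Bandits

For Gaussian arms with means $(m+\Delta,m,m)$, we have $D=\Delta^2/(2\sigma^2)$ and $\psi(\lambda)=\sigma^2\lambda^2/2$. The critical schedule is therefore
$$\frac{2\sigma^2}{\Delta^2}\Big(\log n-\gamma^\star\sqrt{\log n}\Big),\qquad\gamma^\star=\sqrt2\Big(1+\int_1^\infty\sqrt{\chi(z)}\,dz\Big).$$
Here $\gamma^\star$ depends on neither $\Delta$ nor $\sigma$.

## 5 Conclusions

Under ties, TT-SPRT and its anchored version pass from infinite expected sample complexity to the bound (1) at a logarithmic exploration schedule. We have found the first term of this schedule in general, and the second term in the setting of Theorem 2. The case $\gamma=\gamma^\star$ remains open. So does the case $\kappa D=1$ when $\beta\ne1/2$ or when three or more arms have mean $m$.

## Appendix A. Relevant Lemmas

Each arm has its own i.i.d. reward stream, with partial sums $S_{a,s}$ and averages $\bar X_{a,s}$. When the time is clear we write $T_a,\hat\mu_a,a^1,a^2$, and we set $u_a\triangleq T_a/\omega_a$.

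Fix $\epsilon_0\in(0,1)$ such that unequal means differ by more than $4\epsilon_0$ and $I\triangleq[\min_a\mu_a-\epsilon_0,\ \mu_1+\epsilon_0]\subset\mathcal M$.

The divergence increases as either argument moves away from the other. Taylor's formula gives, for some $x'$ between $x$ and $y$,
$$d(y,x)=\tfrac12\theta'(x')(y-x)^2\quad(x,y\in\mathcal M),\qquad d(y,x)\ge(|y-x|\wedge1)^2/C\quad(x\in I).\tag{3}$$
For $z\le y$ and $x\in\mathcal M$, monotonicity gives
$$\Phi(p,q;y,z)\le q\,d(z,x)\ \text{ if }x\ge y,\qquad\Phi(p,q;y,z)\le p\,d(y,x)\ \text{ if }x\le z.\tag{4}$$
After time $s$, at most $Kf(s)$ rounds are needed to raise all counts to $f(s)$. Hence
$$\min_aT_{t,a}\ge f(\lfloor t/2\rfloor)\quad\text{for large }t.\tag{5}$$
For $x\in\mathcal M$ with $x<\mu_a$, the maximal Chernoff inequality states that
$$\mathbb P(\exists s\ge k:\bar X_{a,s}\le x)\le e^{-k\,d(x,\mu_a)}.\tag{6}$$

For $1\le r\le n$, let $G(n,r)$ be the event on which the following hold. Items G2–G4 apply only to the coin rule.

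- **G1.** $|S_{a,s}-s\mu_a|\le r$ and $s\,d(\bar X_{a,s},\mu_a)\le r$ for all $a$ and $s\le n$.
- **G2.** $|\sum_{s<t}(\xi_s-\beta)|\le r$ for all $t\le n$.
- **G3.** For every $M\ge1$, at most $C(M+r)$ unforced rounds $t<n$ have $T_{a^1}\wedge T_{a^2}<M$.
- **G4.** If $\beta=1/2$, then for any two arms and any $t\le n$, the unforced rounds before $t$ in which they are the top two are split between them with difference at most $r$.

In a round counted in G3, an arm with fewer than $M$ samples is pulled with conditional probability at least $\beta\wedge(1-\beta)$. There are at most $K(M+1)$ such pulls. The Chernoff and Azuma inequalities and a union bound therefore give
$$\mathbb P(G(n,r)^c)\le Cne^{-r^2/(Cn)}.\tag{7}$$

**Lemma 3.** On $G(n,r)$, the following hold at all times in $[K,n]$.

(a) $|\Lambda(a,b)-\Phi(T_a,T_b;\mu_a,\mu_b)|\le Cr$.

(b) If $T_a\ge C(T_b+r)$, then $\rho(a,b)\le C(T_b+r)^2/T_a^2$.

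(c) If $a^1\ne1$ and $T_{a^1}\wedge T_{a^2}\ge Cr$, then $\mu_{a^1}=\mu_{a^2}$.

(d) For the anchor rule, if $|u_j-u_1|\ge Cr$, then $\rho(1,j)-\rho_j^\star$ is nonzero and has the sign of $u_j-u_1$.

*Proof.* (a) We have
$$d(\hat\mu_a,x)-d(\mu_a,x)=d(\hat\mu_a,\mu_a)+(\hat\mu_a-\mu_a)(\theta(\mu_a)-\theta(x)).$$
By G1, the two objectives defining $\Phi$ differ by at most $Cr$ on $I$. The true pooled mean lies in $I$. If $T_a+T_b\ge2r/\epsilon_0$, so does the empirical one, and the claim follows. Otherwise both infima lie in $[0,Cr]$.

(b) Assume $\hat\mu_a\neq\hat\mu_b$, as the other case is immediate. Let $q=(T_b+r)/T_a$, and let $x$ be the pooled sample mean. By G1, $|\hat\mu_a-\mu_a|\le q$ and $|x-\hat\mu_a|\le Cq$, so $x,\hat\mu_a\in I$ for small $q$. Also $|x-\hat\mu_a|\le q|x-\hat\mu_b|$. Thus $|x-\hat\mu_a|\le Cq(|x-\hat\mu_b|\wedge1)$, and (3) applies.

(c) We have $\hat\mu_1\le\hat\mu_{a^1}<\mu_1$. By (4),
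$$\Lambda(a^1,a^2)\le\Lambda(a^1,1)\le T_1d(\hat\mu_1,\mu_1)\le r.$$
If the two means differed, part (a) would give $\Lambda(a^1,a^2)>r$ for a large enough constant.

(d) Take $A\ge1/\min_a\omega_a$ large. If $T_1\ge A(T_j+r)$, then $u_1>u_j$, and (b) gives $\rho(1,j)<\rho_j^\star$. If $T_j\ge A(T_1+r)$, then $u_j>u_1$ and $\rho(1,j)=1/\rho(j,1)>1\ge\rho_j^\star$.

In the remaining case, a large value of $|u_j-u_1|/r$ forces both counts to exceed $r/\epsilon_0$. Their ratio then lies in $[1/(2A),2A]$. Replacing sample means by true means changes $\rho(1,j)$ by at most $Cr/T_1$. At the true means, $\rho(1,j)$ has a positive derivative in $T_j/T_1$ and equals $\rho_j^\star$ when $u_j=u_1$. It therefore differs from $\rho^\star_j$ by at least $|u_j-u_1|/(CT_1)$, with the stated sign. This dominates the error. ∎

Under the anchor rule, a pulled challenger has $\rho(a^2,a^1)\ge1$. Any arm $a$ pulled in an unforced round therefore satisfies $\sum_{b\ne a}\rho(a,b)\ge1$. By Lemma 3(b), there is $C_1\ge1$ such that, on $G(n,r)$,
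$$\begin{aligned}&\text{a pulled challenger has }T_{a^2}\le C_1(T_{a^1}+r),\\&\text{a pulled leader has }T_{a^1}\le C_1(T_b+r)\text{ for some }b\ne a^1.\end{aligned}\tag{8}$$

**Lemma 4.** Fix $A\ge1/\epsilon_0$ larger than the constant in Lemma 3(c). Call an arm *heavy* when it has at least $Ar$ samples, and *light* otherwise. Suppose that $f(n)\le r$ and $t_1\le n$. On $G(n,r)$, the following hold with constants depending on $A$.

(a) Let $x\in\mathbb R\cup\{\infty\}$. Suppose that before $t_1$, arm 1 is light and no heavy leader has a shared mean smaller than $x$. Then $T_{t_1,a}\le Cr$ whenever $\mu_a<x$.

(b) If no heavy leader before time $n$ has a shared mean, then $J_n\le Cr$.

(c) Consider the anchor rule or $\beta=1/2$. Suppose that $\mu_i=\mu_{i'}$ and that all other arms have at most $Ar$ samples at time $t_1$. Then $T_{t,i}$ and $T_{t,i'}$ are within $Cr$ of $t/2$ for all $t\le t_1$.

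*Proof.* There are at most $Kr$ forced rounds, and they pull only light arms. A heavy arm has a sample mean within $\epsilon_0$ of its mean.

*Coin rule.* In (a), Lemma 3(c) shows that a round pulling a heavy arm of mean below $x$ has a light arm among its top two. In (b), the same is true of every unforced irregular round. Both claims follow from G3. Part (c) follows from G3 and G4.

*Anchor rule, part (a).* We induct over the arms $a\ne1$ with $\mu_a<x$, in increasing order of mean. Suppose that all arms of smaller mean have at most $M$ samples at time $t_1$, where $Ar\le M\le Cr$. We claim that $a$ is not pulled while $T_a>C_1(M+r)$.

If it were pulled as the challenger, (8) would make the leader heavy, and hence different from arm 1. By Lemma 3(c), the leader would share the mean $\mu_a$, which is excluded.

If it were pulled as the leader, (8) would give $b\ne a$ with $T_b>M$. Both arms are heavy, so $\mu_b\le\mu_a$. Equality is excluded by assumption, and strict inequality by the induction hypothesis.

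*Part (b).* By (a) with $x=\infty$, arm 1 is light for at most $Cr$ rounds. Afterwards, any other leader is light. By (8), each later irregular round pulls an arm with at most $C_1(A+1)r$ samples. There are at most $Cr$ such pulls.

*Part (c).* Suppose that $T_i\ge T_{i'}+A'r$ with $A'$ large. Lemma 3(b) gives $\rho(i,b)\le Cr/T_i$ for every $b$ with $T_b\le Ar$. If $T_{i'}>Ar$, then (3) gives $\rho(i,i')\le(T_{i'}/T_i)^2(1+Cr/T_{i'})$. In either case,
$$\sum_{b\ne i}\rho(i,b)\le(T_{i'}+Cr)/T_i<1,$$
so $i$ is not pulled. By symmetry, $|T_i-T_{i'}|\le A'r+1$ throughout. ∎

We use three classical results.

- *Strong approximation* [12]. A centered random walk $Y$, whose steps have variance $\sigma^2$ and exponential moments near zero, can be coupled with a Brownian motion so that $\max_{s\le n}|Y_s-\sigma B(s)|\le C\log n$ with probability at least $1-Cn^{-2}$.
- *Gaussian correlation inequality* [13]. Under a centered Gaussian measure, closed symmetric convex sets satisfy $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$. By approximation, this applies to symmetric bounds on continuous Gaussian processes.
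- *Cycle lemma.* A real sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Thus, given an event that confines the sum of $k$ i.i.d. terms to a subset of $[0,\infty)$, all partial sums are nonnegative with probability at least $1/k$.

In the next two lemmas, $i$ and $i'$ are two arms of mean $m$, called the *pair*. Let $y_n\triangleq m-1/\log n$. For a constant $C_0$, let $\mathcal P_n$ be the event that
$$\bar X_{a,s}\ge y_n,\qquad s\,d(\bar X_{a,s},m)\le C_0+3\log(1+\log s)\qquad(a\in\{i,i'\},\ s\le n).$$

**Lemma 5.** There is $C_0$ such that, for large $n$, the pair's streams can be coupled with a standard Brownian motion $B$, independently of all other randomness, with the following properties.

(a) Fix $\alpha\in(1/2,1)$ and $A>0$. Outside an event of probability $Cn^{-2}$, the following holds uniformly over $t\in[ne^{-(\log n)^{3/4}},n]$ and integers $s,s'\le n$ within $An^\alpha$ of $t/2$. The averages $\bar X_{i,s}$ and $\bar X_{i',s'}$ equal $m+O(n^{-1/3})$, and
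$$\operatorname{sgn}(\bar X_{i,s}-\bar X_{i',s'})\sqrt{2\Phi(s,s';\bar X_{i,s},\bar X_{i',s'})}=B(t)/\sqrt t+o(1).$$

(b) For every function $g:(0,n]\to(0,\infty]$,
$$\mathbb P(\mathcal P_n,\ |B|\le g)\ge(\log n)^{-C}\,\mathbb P(|B|\le g)-Cn^{-2}.$$

*Proof.* Let $Y_{a,s}=S_{a,s}-sm$, and let $s_0$ be the first power of two above $\log^4n$. Couple the increments of the two walks after $s_0$ with independent Brownian motions $B_i,B_{i'}$. Put $B(t)=B_i(t/2)-B_{i'}(t/2)$.

Outside probability $Cn^{-2}$, the coupling errors are $O(\log n)$, $|Y_{a,s_0}|\le s_0$, and
$$|B_a(s)-B_a(s')|\le C\sqrt{(|s-s'|+1)\log n}\qquad(0\le s,s'\le n).$$
In the range of (a), this gives $Y_{a,s}=\sigma B_a(t/2)+O(\sqrt{n^\alpha\log n})$ and $|Y_{a,s}|\le C\sqrt{n\log n}$. Since $t=n^{1-o(1)}$, part (a) follows from (3).

For (b), first consider $s\le s_0$. Fix a large power of two $s_1$. With positive probability, the first $s_1$ increments lie in a fixed compact subset of $(0,\infty)$, and then $Y_{a,s_1}\ge\sqrt{s_1}$.

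On each later dyadic block $(s,2s]$, require the displacement to stay in $[-\sqrt s,2\sqrt s]$ and to end above $\sqrt s$. These events are independent, and each has probability at least $1/C$ by Donsker's theorem. Together they give $0\le Y_{a,s}\le C\sqrt s$.

By (3), this bounds $s\,d(\bar X_{a,s},m)$ beyond a fixed index. The finitely many earlier values are almost surely finite, so a large $C_0$ covers them at the cost of a constant factor. Thus $\mathcal P_n$ holds up to $s_0$, with $|Y_{a,s_0}|\le C\sqrt{s_0}$, on an event of probability at least $(\log n)^{-C}$. This event is independent of $B_i,B_{i'}$.

Next require $|B_a(s)|\le\sqrt{3(s+s_0)\log\log(s+s_0)}$ for both arms and all $s\ge0$. By the law of the iterated logarithm, this has probability at least $1/2$ for large $n$. By the correlation inequality, its intersection with $\{|B|\le g\}$ has probability at least $\mathbb P(|B|\le g)/2$.

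If the coupling succeeds, then $|Y_{a,s}|\le\sigma\sqrt{5s\log\log s}$ for $s_0\le s\le n$. This gives the rest of $\mathcal P_n$. ∎

Set $\delta_0\triangleq e^{-2C_0}$.

**Lemma 6.** Suppose that $\mathcal P_n$ holds and $\delta\le\delta_0$. At a time $t\in[K,n]$, suppose that every arm outside the pair has sample mean at most $m$. Let $j\ne a^1$ belong to the pair.

(a) $\Lambda(a^1,j)\le2C_0+6\log(1+\log(t/2))\le c_{t,\delta}$, so the algorithm does not stop at $t$.

(b) An arm $a$ with $\hat\mu_a<y_n$ and $T_ad(\hat\mu_a,y_n)>\Lambda(a^1,j)$ is neither the leader nor the challenger.

*Proof.* (a) We have $\Lambda(a^1,j)\le T_id(\hat\mu_i,m)+T_{i'}d(\hat\mu_{i'},m)$. This follows from the definition of $\Phi$ if $a^1$ is in the pair, and from (4) otherwise. Now use $\mathcal P_n$ and the concavity of $\log(1+\log s)$.

(b) Since $\hat\mu_a<\hat\mu_j$, arm $a$ is not the leader. Let $x$ be the pooled mean of $a^1$ and $a$. If $x<y_n$, then (4) gives
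$$\Lambda(a^1,a)>T_{a^1}d(\hat\mu_{a^1},y_n)\ge\Lambda(a^1,j).$$
If $x\ge y_n$, then $\Lambda(a^1,a)\ge T_ad(\hat\mu_a,y_n)>\Lambda(a^1,j)$. ∎

## Appendix B. Proof of Lemma 1

We prove the bound on $G(n,r)$, which suffices by (7). Let $R=r+J_n$. Since $\sum_a\omega_a(u_a-t)=0$, it is enough to show $u_a\le t+CR$ for every arm. For the coin rule, G2 gives $|u_1-t|\le CR$.

Consider a regular round $t<n$ that pulls $j\ne1$. Then $u_j\le C(u_1+R)$, and some $k\ne1$ has $u_k\le u_1+CR$. For the coin rule, these follow from $T_j\le t$ and $\sum_{k\ne1}\omega_k(u_k-u_1)=t-u_1$. For the anchor rule, they follow from (8) and Lemma 3(d), because some $k$ has $\rho(1,k)\le\rho_k^\star$.

Since $j$ is the challenger, Lemma 3(a) gives
$$\Phi_j(T_1,T_j)\le\Phi_k(T_1,T_k)+Cr\le\Gamma\max(u_1,u_k)+Cr\le\Gamma u_1+CR.$$

We deduce that $u_j\le u_1+CR$. This is clear if $u_1\le R$ or $u_j\le u_1$. Otherwise $1<u_j/u_1\le C$, and concavity and strict monotonicity give $\Phi_j(T_1,T_j)\ge\Gamma u_1+(u_j-u_1)/C$.

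For the coin rule, it follows that $u_j\le t+CR$. For the anchor rule, the same bound follows from
$$\Gamma(u_j-CR)\le\Gamma\min(u_1,u_j)\le\Phi_j(T_1,T_j)\le\min_{k\neq1}\Phi_k(T_1,T_k)+Cr\le\Gamma^\star t+Cr.$$
From its last regular pull onward, or from the start if there is none, arm $j$ gains at most $J_n+1$ samples. Hence $u_j\le t+CR$ at all times $t\le n$.

Finally, suppose the anchor rule pulls arm 1 in a regular round. Some $k$ has $\rho(1,k)>\rho_k^\star$, so $u_1\le u_k+Cr\le t+CR$. The same last-pull argument completes the proof. ∎

## Appendix C. Proof of Lemma 2

Choose $\eta$ small. On $G(n,\eta n)\cap\{J_n\le\eta n\}$, Appendix B gives $T_{n,a}\ge3\omega_an/4$, and all sample means are $\epsilon_0$-accurate. For large $n$, round $n$ is then regular, and $\Lambda_n(a_n^1,a_n^2)\ge\Gamma n/2$ by Lemma 3(a). This proves (a) for all large $n$ with $\Gamma n/2>c_{n,\delta}$.

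Now suppose that $\sum_np_n<\infty$. The same argument shows that $J\triangleq\lim_nJ_n$ has finite mean. Lemma 1 with $r=n^{2/3}$ and the Borel–Cantelli lemma give the convergence of the proportions.

Let $L$ be large and put $n=\lceil4L/\Gamma\rceil$. The bound in (a) holds from $n$ onward, so $\mathbb E(\tau-n)^+\le C$. It remains to bound $\mathbb E[\tau\wedge n]$.

**Step 1. A good event.** Fix a small $\epsilon>0$. Below, $C$ does not depend on $\epsilon$, while $C_\epsilon$ may. Let $\mathcal E$ be the intersection of three events:

- $G(n,r)$ with $r=C\sqrt{n\log n}$;
- $\{J\le\epsilon n\}$;
- among the first $n$ terms of each reward or coin stream, every block of length $h$ has centered sum at most $\epsilon h+C_\epsilon\log n$ in absolute value.

By (7) and the Markov and Chernoff inequalities, $\mathbb P(\mathcal E^c)\le C_\epsilon/n$.

Let $V_t$ be the vector of counts $T_{t,a}$ and centered sums $T_{t,a}(\mu_{t,a}-\mu_a)$, and let $V^\star=(\omega,0)$. On $\mathcal E$, for $t\in[n/20,n]$, all rounds are regular and
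$$|V_t-tV^\star|\le C(r+J)\le C\epsilon n.\tag{9}$$

**Step 2. Linearization.** Let $\Delta$ denote an increment over $[s,t]\subset[n/20,n]$. Write $\approx$ for equality up to $C\epsilon(t-s)+C_\epsilon\log n$.

The statistic $\Lambda_t(1,j)$ is a smooth function of $V_t$, homogeneous of degree one. On the segment from $V_s$ to $V_t$, its gradient is within $C\epsilon$ of the gradient at $V^\star$. With $\pi_j=\omega_jd(\mu_j,x_j)/\Gamma>0$, we obtain
$$\Delta\Lambda(1,j)\approx\Gamma\Delta u_1+\Gamma\pi_j(\Delta u_j-\Delta u_1).\tag{10}$$

We next show that there are constants $g_j>0$ such that, for intervals in $[n/15,n]$,
$$\sum_{j\ne1}g_j(\Delta u_j-\Delta u_1)\approx0.\tag{11}$$
For the coin rule, take $g_j=\omega_j$. The sum is then $(t-s)-\Delta T_1/\beta\approx0$.

For the anchor rule, let $F_t=t\big(\sum_j\rho_t(1,j)-1\big)$. This is also smooth and homogeneous in $V_t$, and it vanishes at $V^\star$. Each $\rho(1,j)$ has a positive derivative in $T_j/T_1$. Hence $\Delta F\approx\sum_jg_j(\Delta u_j-\Delta u_1)$ for some $g_j>0$.

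During a run with $F>0$, only arm 1 is pulled. During a run with $F\le0$, arm 1 is not pulled. By (9), each run lasts at most $C\epsilon n$ rounds, so a run that reaches $[n/15,n]$ begins with a sign change after $n/20$.

During a run, the linear term moves $F$ toward zero at rate at least $1/C$. For small $\epsilon$, this dominates the error $C\epsilon$ per round. Thus $|F_t|\le C_\epsilon\log n$ on $[n/15,n]$, which proves (11).

Since $t-s=\sum_a\omega_a\Delta u_a$, (11) also gives
$$\Delta u_1\ge(t-s)/C-C_\epsilon\log n.\tag{12}$$

**Step 3. The statistics stay together.** Let $\bar\Lambda$ be the average of the $\Lambda(1,j)$ with weights proportional to $g_j/\pi_j$. By (10) and (11), $\Delta\bar\Lambda\approx\Gamma\Delta u_1$.

Fix $t\in[n/10,n]$, and let $s<t$ be the last round that pulled $j$. By (9), $s\ge n/15$. Arm $j$ was then the challenger, so $\Lambda_s(1,j)\le\bar\Lambda_s$. Since $\Delta T_j=1$, (10) and (12) give, for small $\epsilon$,
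$$\Lambda_t(1,j)-\bar\Lambda_t\le-\Gamma\pi_j\Delta u_1+C\epsilon(t-s)+C_\epsilon\log n\le C_\epsilon\log n.$$
These differences have weighted average zero. Hence all the $\Lambda_t(1,j)$ are within $C_\epsilon\log n$ of one another. From now on $\epsilon$ is fixed.

**Step 4. Optional stopping.** Choose $q$ so that the weights $q_j=q\omega_j/\pi_j$ sum to one. A Taylor expansion at $tV^\star$ has remainder $O((r+J)^2/n)=O(\log n+J)$. It gives
$$\sum_jq_j\Lambda_t(1,j)=\Gamma u_1+\Gamma q(t-u_1)+Y'_t+O(\log n+J),$$
where $Y'_t$ is a fixed linear combination of the centered reward sums.

For the anchor rule, $\omega_j/\pi_j=\omega_1\rho_j^\star+\omega_j$, so $q=1$. For the coin rule, $u_1=t+\beta^{-1}\sum_{s<t}(\xi_s-\beta)+O(J)$. In both cases, Step 3 shows that on $\mathcal E$,
$$\Lambda_t(a_t^1,a_t^2)\ge\Gamma t+Y_t-C(\log n+J)\qquad(n/10\le t\le n).$$
Here $Y$ is a mean-zero martingale whose increments have bounded variance. On $\mathcal E$, $|Y_t|\le Cr$ and the increments are $O(\log n)$.

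Let $N=(\tau\vee\lceil n/8\rceil)\wedge n$. On $\mathcal E$,
$$\Gamma N+Y_N\le L+C(\log n+J).$$
If $\tau>\lceil n/8\rceil$, this holds because the algorithm has not stopped at $N-1$. Otherwise it holds because $\Gamma N=L/2+O(1)$ and $Y_N=o(L)$.

Finally, $\mathbb EY_N=0$ and $\mathbb EY_N^2\le Cn$. By Cauchy–Schwarz, $\mathbb E[(\Gamma n+|Y_N|)\mathbf 1_{\mathcal E^c}]\le C$. Hence $\Gamma\,\mathbb EN\le L+C\log n$. Since $\tau\wedge n\le N$, this proves (1). ∎

## Appendix D. Proof of Theorem 1

**Step 1. Upper bound.** Fix $\epsilon\in(0,\epsilon_0]$. Apply Lemma 4(b) with $A\ge1/\epsilon$ and $r=\eta'n$, where $\eta'$ is so small that $Cr\le\eta n$.

On $G(n,r)\cap\{J_n>\eta n\}$, some round $n'\in[\eta'n,n)$ has a heavy leader with a shared mean. If no mean is shared, this is impossible, and $p_n\le Ce^{-n/C}$.

Otherwise, all sample means at time $n'$ are at most $m+\epsilon$. By (5), (6) and the independence of the streams,
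$$p_n\le Ce^{-n/C}+\exp\Big(-f(\lfloor\eta'n/2\rfloor)\sum_{a\in\mathcal A}d(m+\epsilon,\mu_a)\Big).$$
If $\kappa D>1$, this is summable for small $\epsilon$. Lemma 2 now gives part (a). Letting $\epsilon\to0$ gives the upper bound in part (c).

**Step 2. Lower bound.** Choose a pair of arms with mean $m$, and put $k=f(n)\vee\lceil\sqrt{\log n}\rceil$. For each arm $a$ outside the pair, require
$$\bar X_{a,k}\le m-\epsilon,\qquad\bar X_{a,s}\le m\quad(s\le k).$$
By Cramér's theorem and the cycle lemma, these requirements have joint probability at least
$$\exp\Big(-k\sum_{a:\,\mu_a\ge m}d(m-\epsilon,\mu_a)-o(k)\Big).$$
Intersect them with the independent event $\mathcal P_n$, which has probability at least $(\log n)^{-C}$.

Before time $n$, an outside arm with $k$ samples is not forced. Nor is it among the top two, by Lemma 6, because $k\,d(m-\epsilon,y_n)$ is of larger order than $\log\log n$. By induction, no outside arm receives more than $k$ samples, and Lemma 6(a) gives $\tau>n$. This argument does not depend on how the algorithm chooses between the top two.

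Letting $\epsilon\to0$, we obtain
$$\mathbb P(\tau>n)\ge\exp\big(-(D+o(1))f(n)-o(\log n)\big).$$
This completes (c). If $\kappa D<1$, then $n\,\mathbb P(\tau>n)$ is unbounded, which proves (b). ∎

## Appendix E. Proof of Theorem 2

The correlation inequality and the Gaussian tail of $\max_{[0,1]}|Z|$ give, for integers $H\ge1$,
$$\chi_H(z)\le\chi_1(z)\le Ce^{-z^2/C}\qquad(z\ge1/2).\tag{13}$$
The same bound holds for $\chi$. Since $0<\zeta(z)\le C\sqrt{\chi(z)}$, we have $0<\gamma^\star<\infty$.

Put $\ell=\sqrt{\log n}$, $k=f(n)$ and $W_{a,s}=sm-S_{a,s}$. Then $\sqrt k\sim\ell/\sqrt D$ and, uniformly for $0\le v\le(\log n)^{3/4}$,
$$f(\lfloor ne^{-v}\rfloor)=k-v/D+o(\ell).\tag{14}$$
We prove that
$$p_n\le e^{-Dk-\gamma^\star\ell+o(\ell)},\qquad\mathbb P(\tau>n)\ge e^{-Dk-\gamma^\star\ell-o(\ell)}.\tag{15}$$
The theorem then follows from Lemma 2, since $\sum_nn^{-1}e^{c\sqrt{\log n}}$ converges for $c<0$ and diverges for $c>0$.

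### E.1 Upper Bound

**Step 1. Reduction to the pair.** Let $D'=\sum_{a:\mu_a\ge m}d(m-\epsilon_0,\mu_a)$, which exceeds $D$. Choose $\alpha\in(1/2,1)$ with $\alpha D'>D$, and put $r=n^\alpha$. Take $\eta'$ from Appendix D with $\epsilon=\epsilon_0$.

We discard the following events, whose total probability is $O(n^{-1-1/C})$ by (5)–(7):

- the failure of $G(n,r)$, of $G(n,\eta'n)$, or of Lemma 5(a);
- all sample means being at most $m-\epsilon_0$ at some time $t\ge r$;
- $\bar X_{a,s}\le m+\epsilon_0$ for some $a\in\mathcal A$ and $s\ge\log^2n$.

Then no leader that is heavy at scale $r$ has mean below $m$.

Suppose that $J_n>\eta n$. The leader at the round $n'\ge\eta'n$ found in Appendix D must belong to the pair. Hence $T_{n',a}\le\log^2n$ for all $a\in\mathcal A$. By Lemma 4(a) with $x=m$, the arms below $m$ have at most $Cr$ samples at time $n'$. By Lemma 4(c), both arms of the pair have $t/2+O(r)$ samples at every time $t\le n'$.

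**Step 2. A constraint on the streams.** Put $n_0=\eta'n/2$ and $Z(v)=B(n_0e^{-v})/\sqrt{n_0e^{-v}}$. Fix $z>0$ and $U>0$. We claim that, if $|Z(v)|\ge z$ and $0\le v\le U\ell$, then
$$\sup_{s\ge k-v/D-o(\ell)}W_{a,s}\ge\sigma z\sqrt k-o(\ell)\qquad\text{for all }a\in\mathcal A.\tag{16}$$
The error terms are deterministic and uniform in $v$.

Consider the $C'r$ rounds after time $n_0e^{-v}$, with $C'$ large. By Lemma 5(a), the same arm of the pair has the strictly smaller sample mean throughout. It is pulled at least $(C'/2-C)r$ times, always as the challenger. At most $Cr$ of these rounds have a leader outside the pair, by G3 or (8). So in some round the pair is the top two.

In that round, (4) and Lemma 5(a) give, for each $a\in\mathcal A$,
$$T_a\,d(\hat\mu_a,\hat\mu_{a^1})\ge\Lambda(a^1,a)\ge\Lambda(i,i')\ge z^2/2-o(1).$$
By (5) and (14), $k-v/D-o(\ell)\le T_a\le\log^2n$. By (3), $\hat\mu_{a^1}-\hat\mu_a\ge(\sigma z-o(1))/\sqrt{T_a}$. Since $\hat\mu_{a^1}=m+O(n^{-1/3})$, this proves (16).

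Inequality (16) also holds for $z=v=0$, because $\hat\mu_a\le m+O(n^{-1/3})$ at time $n'$.

**Step 3. A multilevel Chernoff bound.** Fix $a\in\mathcal A$ and numbers
$$x_0\le\dots\le x_Q,\qquad k_0\ge\dots\ge k_Q\ge0,\qquad\lambda_a=\zeta_0\ge\dots\ge\zeta_{Q+1}=0.$$
We claim that
$$\mathbb P\Big(\sup_{s\ge k_j}W_{a,s}\ge x_j\ \ \forall j\Big)\le\exp\Big(-\sum_{j=0}^Q\big[(\zeta_j-\zeta_{j+1})x_j+(\psi(\zeta_j)-\psi(\zeta_{j+1}))k_j\big]\Big).\tag{17}$$

Set $s_{Q+1}=0$. For $j=Q,\dots,0$, let $s_j$ be the first $s\ge s_{j+1}\vee k_j$ with $W_{a,s}\ge x_j$. The suprema are attained because $W_{a,s}\to-\infty$. Since the levels are ordered, all the $s_j$ are finite on the event in (17).

Consider the law that uses the parameter $\theta(m)+\zeta_j$ for the samples in $(s_j,s_{j-1}]$, for $1\le j\le Q+1$. Its log-likelihood ratio against the true law at time $s_0$ is
$$\sum_{j=0}^Q\big[(\zeta_j-\zeta_{j+1})W_{a,s_j}+(\psi(\zeta_j)-\psi(\zeta_{j+1}))s_j\big].$$
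All coefficients are nonnegative, so Ville's inequality gives (17).

**Step 4. Combining the two costs.** Fix $\epsilon>0$ and an integer $Q$. Let $v_j=\inf\{v\ge0:|Z(v)|\ge j\epsilon\}$ for $0\le j\le Q$.

The semigroup of $Z$ killed outside $(-z,z)$ is self-adjoint in $L^2$ of the stationary law, and has norm $e^{-\chi(z)h}$ at time $h$. Hence, for integers $0=h_0\le\dots\le h_Q$,
$$\mathbb P(\lfloor v_j\rfloor=h_j\ \ \forall j)\le\exp\Big(-\sum_{j=1}^Q\chi(j\epsilon)(h_j-h_{j-1})\Big).\tag{18}$$

If $v_Q\le U\ell$, then (16) puts every $a\in\mathcal A$ in the event of (17), with
$$k_j=k-h_j/D-e_n,\qquad x_j=\sigma j\epsilon\sqrt k-e_n,$$
for a deterministic $e_n=o(\ell)$. Choose $\zeta_j=\lambda_a\wedge\zeta(j\epsilon)$ for $1\le j\le Q$. Summation by parts and (2) show that the product over $a\in\mathcal A$ of the bounds (17) is
$$\exp\Big(-Dk-\sigma\sqrt k\,\epsilon\sum_{j=1}^Q\sum_{a\in\mathcal A}(\lambda_a\wedge\zeta(j\epsilon))+\sum_{j=1}^Q(\chi(j\epsilon)\wedge1)(h_j-h_{j-1})+o(\ell)\Big).$$
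These streams are independent of $Z$. Multiplying by (18) therefore removes the last sum. There are only $e^{o(\ell)}$ choices of $(h_j)$.

If $v_Q>U\ell$, we use only the level $j=0$. This case contributes at most $e^{-Dk-\chi(Q\epsilon)U\ell+o(\ell)}$, which is negligible for large $U$.

Letting $Q\to\infty$ and then $\epsilon\to0$ turns the Riemann sum into the integral in (2). This proves the first half of (15).

### E.2 Lower Bound

**Step 1. The barrier.** Fix a large $\bar z$. Let $\tilde\zeta(z)=\zeta(z)$ on $[1,\bar z)$ and $\tilde\zeta(z)=z^{-2}$ on $[\bar z,\infty)$. Put $\tilde\zeta_a=\lambda_a\wedge\tilde\zeta$. Define $z_n(v)$ for $v\ge0$, and $x(s)$ for $s\le k$, by
$$v=D\sigma\sqrt k\int_1^{z_n(v)}\frac{dz}{\psi'(\tilde\zeta(z))},\qquad x(s)=\sigma\sqrt k\;z_n(D(k-s)).$$
The function $z_n$ is increasing and $(C/\ell)$-Lipschitz. Also $x'(s)=-\psi'(\tilde\zeta)$, where, here and in sums over $s$, the tilts are evaluated at $z_n(D(k-s))$.

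Let $k'=k-\lceil k^{3/5}\rceil$. Then $z_n(D(k-k'))$ is of exact order $k^{1/30}$.

**Step 2. The arms above the tie.** For $a\in\mathcal A$, consider the event
$$W_{a,s}\ge0\quad(s\le k),\qquad W_{a,s}\ge x(s)-2k^{2/5}\quad(k'\le s\le k).\tag{19}$$
Let $\mathbb Q$ give the first $k'$ rewards the mean $m$, and give each later reward $X_s$ the parameter $\theta(m)+\tilde\zeta_a$.

Tilting to the mean $m-x(k')/k'$ and applying the Berry–Esseen theorem gives
$$\mathbb Q\big(0\le W_{a,k'}-x(k')\le k^{2/5}\big)\ge e^{-Ck^{1/15}}.$$
By the cycle lemma, also keeping the earlier partial sums nonnegative costs at most a factor $k'$.

For the remaining rewards, require that their partial sums, and the sum $\sum_{s>k'}\tilde\zeta_a\cdot(X_s-m)$, stay within $k^{2/5}$ of their $\mathbb Q$-means. By Kolmogorov's inequality, this has probability tending to one.

The resulting event has $\mathbb Q$-probability $e^{-o(\ell)}$. It implies (19), because $\mathbb E_{\mathbb Q}[X_s-m]=\psi'(\tilde\zeta_a)\le\psi'(\tilde\zeta)$. Here sums and integrals differ by $O(1)$, since $\tilde\zeta$ has bounded variation.

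On this event,
$$W_{a,k}=\sigma\sqrt k+\sum_{s>k'}\big[\psi'(\tilde\zeta)-\psi'(\tilde\zeta_a)\big]+o(\ell).$$
Using $(\lambda_a-\tilde\zeta_a)(\psi'(\tilde\zeta)-\psi'(\tilde\zeta_a))=0$, we obtain
$$\begin{aligned}\log\frac{d\mathbb Q}{d\mathbb P}&=k\psi(\lambda_a)+\lambda_aW_{a,k}+\sum_{s>k'}\big[\tilde\zeta_a\cdot(X_s-m)-\psi(\tilde\zeta_a)\big]\\&=k\psi(\lambda_a)+\lambda_a\sigma\sqrt k+\sum_{s>k'}\big[\tilde\zeta_a\psi'(\tilde\zeta)-\psi(\tilde\zeta_a)\big]+o(\ell).\end{aligned}$$
The last summands are nonnegative. Changing variables from $s$ to $z$ shows that the negative log-probability of (19) is at most
$$k\psi(\lambda_a)+\sigma\sqrt k\Big(\lambda_a+\int_1^\infty\Big[\tilde\zeta_a-\frac{\psi(\tilde\zeta_a)}{\psi'(\tilde\zeta)}\Big]dz\Big)+o(\ell).\tag{20}$$

**Step 3. The other arms.** Fix $\epsilon\in(0,1/2)$, and now put $Z(v)=B(ne^{-v})/\sqrt{ne^{-v}}$. For the pair, require $\mathcal P_n$ and
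$$|Z(v)|\le z_n(v)-\epsilon\qquad(v\ge0).$$
Split the $v$-axis into blocks of integer length $H$, and on each block use the value of the barrier at its left endpoint. By the correlation inequality, the monotonicity of $z_n$ and Lemma 5(b), the negative log-probability of this requirement is at most
$$D\sigma\sqrt k\int_1^\infty\frac{\chi_H(z-\epsilon)}{\psi'(\tilde\zeta(z))}\,dz+o(\ell).\tag{21}$$

For each arm with $\mu_a<m$, require $\bar X_{a,s}\le m-\epsilon_0$ for all $s$. This has positive probability, since a random walk with negative drift stays nonpositive forever with positive probability.

These requirements and those of Step 2 are independent, and their joint probability is at least $n^{-1-o(1)}$. We may therefore also impose $G(n,n^{2/3})$ and the conclusion of Lemma 5(a), at negligible cost.

**Step 4. The algorithm does not stop.** We show by induction that every arm outside the pair has $T_{t,a}\le k'\vee f(t)$ for $t\le n$. While this holds, these arms have sample means at most $m$, so Lemma 6 applies and prevents stopping.

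Forced pulls preserve the bound. It remains to check the condition of Lemma 6(b) for an outside arm with $s\ge k'$ samples. Let $j\neq a^1$ be in the pair. By Lemma 6(a), $\Lambda(a^1,j)\le C\log k$.

If $\mu_a<m$, then $s\,d(\hat\mu_a,y_n)\ge k/C$, which suffices. If $a\in\mathcal A$, then (19) and (3) give $\hat\mu_a<y_n$ and
$$\sqrt{2s\,d(\hat\mu_a,y_n)}\ge z_n(D(k-s))-o(1).\tag{22}$$
For $s=k'$, the right side is of order $k^{1/30}$, which again suffices.

Finally, let $k'<s\le f(t)$ and write $t=ne^{-v}$. The form of $f$ gives $v=O(k^{3/5})$. By (14), $D(k-s)\ge v-o(\ell)$, so the right side of (22) is at least $z_n(v)-o(1)$. Lemmas 4(c) and 5(a) apply at time $t$, and there are two cases.

- If the leader is in the pair, then $\sqrt{2\Lambda(a^1,j)}=|Z(v)|+o(1)\le z_n(v)-\epsilon+o(1)$.
- Otherwise $m-O(n^{-1/3})\le\hat\mu_j\le\hat\mu_{a^1}\le m$. By (4), $\Lambda(a^1,j)\le Ckn^{-2/3}$, whereas $z_n(v)\ge1$.

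In both cases Lemma 6(b) applies. This completes the induction and shows that $\tau>n$.

**Step 5. The constant.** Sum (20) over $a\in\mathcal A$ and add (21). Let $H\to\infty$ and then $\epsilon\to0$, using (13) for dominated convergence. This gives
$$\limsup_n\frac{-\log\mathbb P(\tau>n)-Dk}{\sigma\sqrt k}\le\sum_a\lambda_a+\int_1^\infty\Big[\sum_a\tilde\zeta_a+\frac{D\chi-\sum_a\psi(\tilde\zeta_a)}{\psi'(\tilde\zeta)}\Big]dz.$$
On $[1,\bar z)$, the fraction vanishes by (2). On $[\bar z,\infty)$, the integrand is at most $C(z^{-2}+z^2\chi(z))$, whose integral tends to zero as $\bar z\to\infty$.

Since $\chi\ge1$ on $(0,1]$, we have $\sum_a\lambda_a=\int_0^1\sum_a(\lambda_a\wedge\zeta(z))\,dz$. The limit superior is therefore at most $\gamma^\star\sqrt D/\sigma$. This proves the second half of (15). ∎

## References

[1] A. Mukherjee and A. Tajer, "SPRT-based efficient best arm identification in stochastic bandits," arXiv:2207.11158, 2022.

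[2] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[3] D. Russo, "Simple Bayesian algorithms for best arm identification," in *Proc. COLT*, 2016; arXiv:1602.08448.

[4] C. Qin, D. Klabjan, and D. Russo, "Improving the expected improvement algorithm," in *Proc. NeurIPS*, 2017.

[5] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, and M. Valko, "Fixed-confidence guarantees for Bayesian best-arm identification," in *Proc. AISTATS*, 2020.

[6] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, and E. Kaufmann, "Top two algorithms revisited," in *Proc. NeurIPS*, 2022.

[7] A. Bandyopadhyay, S. Juneja, and S. Agrawal, "Optimal top-two method for best arm identification and fluid analysis," in *Proc. NeurIPS*, 2024.

[8] N. Nguyen and T. Q. Dam, "Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits," arXiv:2610.01951, 2026.

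[9] K. Balagopalan, T. N. Nguyen, Y. Zhao, and K.-S. Jun, "Fixing the loose brake: Exponential-tailed stopping time in best arm identification," arXiv:2411.01808, 2024.

[10] E. Kaufmann and W. M. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, vol. 22, 2021.

[11] L. Breiman, "First exit times from a square root boundary," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[12] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. II," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[13] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[14] T. L. Lai and D. Siegmund, "A nonlinear renewal theory with applications to sequential analysis I," *Ann. Statist.*, vol. 5, 1977.
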